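# Leverage Balancing for Consistent Robust Regression with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression in which an oblivious adversary corrupts all but a fraction $\theta$ of the responses. Efficient estimators with the optimal error rate are known only for Gaussian or "well-spread" designs. We remove all distributional and spreadness assumptions on the design. For every $n\times p$ design and every corruption vector assigned to the rows at random, our estimator attains the optimal total squared prediction error $O(\sigma^2p/\theta^2)$ on all but $\widetilde O(p/\theta^2)$ rows. These rows are identified from the design alone, and we show that giving up this many is necessary. The error is sub-Gaussian in every direction, so the estimator is optimal in every norm when the leverage scores are small. It does not need to know the noise level $\sigma$, and it runs in the time of least squares up to logarithmic factors. Consequently, consistent prediction with a $1-\widetilde O(\sqrt{p/n})$ fraction of corruptions is possible for every covariate distribution. We also show that a smoothed Huber estimator with symmetric errors is asymptotically normal whenever the maximal leverage is $o(1/\log p)$. The classical results for general designs require polynomially small leverage.

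## 1 Introduction

We consider least squares regression when most responses are corrupted by an adversary who does not see the covariates. The model covers gross measurement errors, and also heavy-tailed noise without moments. Unlike an adaptive adversary, an oblivious one does not rule out consistent estimation.

Suggala, Bhatia, Ravikumar and Jain (2019) asked for an estimator that is statistically efficient, tolerates a $1-o(1)$ fraction of corruptions, and is nearly as fast as least squares. They constructed one for Gaussian covariates. d'Orsi, Novikov and Steurer (2021) then obtained the optimal rate. They also replaced Gaussianity by the condition that the column space of the design is far from all sparse vectors. Chen and d'Orsi (2022) showed that recovery of the parameter can be impossible without this *spreadness* condition, and gave evidence that the condition is hard to certify.

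Spreadness excludes many ordinary designs, such as those with indicator variables for many groups, or with a few very influential rows. Least squares under Gaussian noise needs no such condition: its total squared prediction error is $\sigma^2p$ for every full-rank design. This leads to the question:

*Is there an efficient estimator, tolerating almost all responses being corrupted, that has the optimal error rate for every design?*

We show that there is, once a small set of rows is exempted from the guarantee. The size of this set is optimal up to logarithmic factors. Our algorithm, Balanced Huber Regression (BHR), has three ingredients.

1. It shrinks a few rows until no row has large leverage. A concavity argument shows that logarithmically many leverage computations suffice.
2. It makes the problem symmetric by pairing rows at random and using only one response from each pair. Differencing the two responses would reduce the clean fraction from $\theta$ to $\theta^2$. Our construction keeps it of order $\theta$.
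3. It minimizes a smoothed Huber loss. Our main technical result is that, under symmetry, small leverage *alone* makes the error of this estimator sub-Gaussian in every direction.

**Paper Organization.** Section 2 gives the model and the main results, and Section 3 reviews earlier work. Section 4 describes the algorithm, and Section 5 proves the main technical result. Section 6 treats random designs and Section 7 treats heavy-tailed noise. Section 8 concludes. The remaining proofs are in the appendix.

## 2 Problem Setup and Main Results

We observe a matrix $X$ with rows $x_1,\dots,x_n\in\mathbb R^p$, and responses
$$y_i=\langle x_i,w^*\rangle+\eta_i .$$
In the **oblivious model**, an adversary chooses $X$, $w^*$ and a list of $n$ real numbers. The vector $\eta$ is a uniformly random ordering of that list. We assume that

$$\text{some interval of length }2\sigma\text{ contains at least }\theta n\text{ entries of }\eta. \tag{1}$$

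A constant can be absorbed into $\eta$, so prediction error in this model is measured after centering the covariates.

If the rows are i.i.d. and $\eta$ is independent of them, then shuffling the samples and conditioning puts us in this model. It therefore contains the model $\eta=\epsilon+b^*$ of Suggala et al. With a corrupted fraction $\alpha$ and sub-Gaussian $\epsilon$, condition (1) holds with high probability for $\theta=(1-\alpha)/2$ and $\sigma$ twice the sub-Gaussian parameter.

We judge an estimator by the smallest $\theta$ it tolerates, by its error, and by its running time.

**Heavy-tailed Regression.** In the **symmetric model**, the $\eta_i$ are independent and symmetric, with $\mathbb P(|\eta_i|\le\sigma)\ge\theta$. Their laws may differ, may depend on $X$, and need not have any moments. This is the model of d'Orsi et al. (2021).

**Notation.** We write $\|a\|$ for the Euclidean norm and $\|a\|_M^2=a^TMa$. The letters $c,C$ denote positive universal constants, $c_0$ is a sufficiently small universal constant, and $\delta\in(0,1/2]$. The leverage of row $i$ is $x_i^T(X^TX)^{+}x_i$.

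A random vector $Z$ is in $SG(\Gamma)$ if $\mathbb E\exp(\langle a,Z\rangle^2/\|a\|_\Gamma^2)\le2$ for all $a\neq0$. It is in $SG_\delta(\Gamma)$ if $Z\mathbf 1_E\in SG(\Gamma)$ for some event $E$ of probability at least $1-\delta$. In that case, for any fixed $a$ and any fixed norm $\|\cdot\|_*$, each of the following holds with probability at least $1-2\delta$:
$$|\langle a,Z\rangle|\le\|a\|_\Gamma\sqrt{\log\tfrac2\delta},\qquad \|Z\|_{\Gamma^{-1}}^2\le C\big(p+\log\tfrac1\delta\big),\qquad \|Z\|_*\le C\sqrt{\log\tfrac2\delta}\;\mathbb E\|\Gamma^{1/2}g\|_* . \tag{2}$$
Here $g$ is a standard Gaussian vector. The last bound is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).

### 2.1 Main Results

**Robust Regression.** Let $R\ge2$ be any known upper bound on $\|x_i\|$, $\|w^*\|$ and $1/\sigma$. It can be very crude, since only its logarithm matters. Put
$$T=2+\lceil3\log_2R\rceil,\qquad L=\log(nT/\delta),\qquad \tau=\frac{c_0\theta^2}{TL}. \tag{3}$$

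**Theorem 1 (Robust Regression).** *Consider the oblivious model with an arbitrary design and $n\ge200(p+1)/\tau$. From $X,\theta,\delta,R$ alone, BHR computes a center $\bar x$, a set $B$ of at most $(p+1)/\tau$ rows, and a positive definite matrix*
$$A\succeq\sum_{i\notin B}(x_i-\bar x)(x_i-\bar x)^T .$$
*Its output $\hat w$ satisfies*
$$\hat w-w^*\in SG_\delta\Big(\frac{C\sigma^2}{\theta^2}A^{-1}\Big).$$
*In particular, with probability at least $1-2\delta$,*
$$\sum_{i\notin B}\langle x_i-\bar x,\hat w-w^*\rangle^2\le\frac{C\sigma^2\,(p+\log(1/\delta))}{\theta^2}.$$
*The algorithm uses $np^2\cdot\mathrm{polylog}(nR/\delta)$ arithmetic operations.*

**Remarks.** a) The clean fraction can be as small as $\widetilde O(\sqrt{p/n})$, for every design. Up to logarithms, this is the best known even for Gaussian designs. The error bound itself contains no logarithmic factor in $n$, $p$ or $R$.

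b) If every row of the matrix $(X,\mathbf 1)$ has leverage at most $\tau$, then $B$ is empty. The bound is then the error of least squares under Gaussian noise with unknown mean and standard deviation of order $\sigma/\theta$. For $\theta\le1/2$, such noise satisfies (1) with high probability. Hence, for constant $\delta$ and large $R$, the bound is minimax optimal up to a constant *in every norm*. Unlike spreadness, this condition on the design is easy to check.

c) A single coordinate or contrast of $w^*$ is estimated without paying a factor $\sqrt p$. No symmetry of the noise or the design is needed for this.

d) The algorithm is not given $\sigma$. It does take $\theta$ as input, but any $\theta$ meeting the sample size condition is allowed: the theorem then applies with the smallest $\sigma\ge1/R$ for which (1) holds.

| Paper | Design | Clean fraction | Guarantee |
|---|---|---|---|
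| Suggala et al. (2019) | Gaussian | $1/\log\log n$ | near-optimal prediction error |
| d'Orsi et al. (2021) | well-spread | $\sqrt{p/n}$ | optimal prediction error |
| Diakonikolas et al. (2021) | general, no dense noise | above $1/2$ | exact recovery |
| Diakonikolas et al. (2023) | any bounded distribution | $o(1)$ | samples polynomial in $R$ |
| **This paper** | **arbitrary** | $\widetilde O(\sqrt{p/n})$ | optimal error outside $B$, sub-Gaussian in every direction |

*Table 1: Efficient estimators for regression with corrupted responses.*

**Regression with Heavy-tailed Noise.** In the symmetric model, one convex program suffices and the exceptional set is smaller.

**Theorem 2 (Heavy-tailed Regression).** *Consider the symmetric model with an arbitrary design, and let $\tau'=c_0\theta^2/\log\frac{2p}{\theta\delta}$. There is a polynomial-time estimator, given $\sigma,\theta,\delta$ and any $R\ge\|w^*\|$, with*
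$$\hat w-w^*\in SG_\delta\Big(\frac{C\sigma^2}{\theta^2}A^{-1}\Big),\qquad A\succeq\sum_{i\notin B}x_ix_i^T,\qquad |B|\le p/\tau' .$$
*The matrix $A$ and the set $B$ do not depend on $y$, and $B$ is empty if all leverages are at most $\tau'$. The bound $R$ enters the running time through its logarithm.*

The exceptional set cannot be avoided, even if it may be chosen after seeing the responses.

**Theorem 3 (Lower Bound).** *Let $\theta\le1/2$, $p\ge C$, $k=\lfloor(\log p)/(100\theta^2)\rfloor$ and $n\ge2kp$. Let $X$ consist of $k$ copies of each standard basis vector, together with zero rows. For every $M>0$ there are a prior on $w^*$ and an i.i.d. symmetric noise law with $\mathbb P(\eta_i=0)=\theta$ for which the following holds. If a procedure outputs $\hat w$ and a set $B$ with $|B|\le kp/4$, then with probability at least $3/4$ some row $i\notin B$ has $|\langle x_i,\hat w-w^*\rangle|\ge M/2$.*

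**Remarks.** a) For constant $\delta$ and $\theta\ge p^{-O(1)}$, Theorems 2 and 3 show that the worst-case number of rows that must be given up is $\Theta(p\log p/\theta^2)$. Some zero row also lies outside $B$, so centering does not help. Thus the set in Theorem 1 is optimal up to logarithmic factors.

b) Suppose the clean responses are exact and the rows are in general position. Letting $\sigma\to0$ in Theorem 2 recovers $w^*$ as soon as $n\ge p+p/\tau'$. This holds however ill-conditioned the design is, for example in polynomial regression on arbitrary distinct nodes.

## 3 Related Work

**Robust Regression.** Tsakonas et al. (2014), Bhatia et al. (2017) and Suggala et al. (2019) established consistency under oblivious corruptions for Gaussian covariates. BHR borrows from the last of these the use of a geometrically shrinking scale with a fresh batch at each step.

The closest result to ours is that of d'Orsi et al. (2021). In the symmetric model, they show that Huber regression has total squared error $O(\sigma^2p/\theta^2)$ if no vector in the column space is concentrated on $Cp/\theta^2$ coordinates. Theorem 2 gives the same conclusion when this condition is strengthened by a logarithmic factor, and it continues to apply when the condition fails. The impossibility result of Chen and d'Orsi (2022) is a precursor of Theorem 3, which adds the possibility of discarding rows.

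Norman et al. (2022) and Diakonikolas et al. (2023) allow general bounded covariates, with bounds that are polynomial in the scale parameters. The second paper also treats generalized linear models. Diakonikolas et al. (2025) give statistical query evidence that the dependence on $1/\theta^2$ is unavoidable for efficient algorithms, even with Gaussian covariates and exact clean responses. Compton and Schramm (2026) improve this dependence for symmetric unimodal errors and well-conditioned sub-Gaussian covariates.

Shrinking influential rows is an old idea. It underlies the bounded-influence estimators of Mallows, Hill and Ryan, and Krasker and Welsch (see Hampel et al., 1986). Cohen et al. (2015) proved that all leverages can be brought below $\tau$ by reweighting at most $p/\tau$ rows. Diakonikolas et al. (2021) combined a related rescaling with $\ell_1$ regression to handle Massart noise. We add a fast way to compute the weights, and show that they lead to optimal rates.

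**Heavy-tailed Regression.** Let $h$ be the maximal leverage. Huber (1973) showed that $h\to0$ is the right condition for asymptotic normality of all least squares contrasts, and studied the same question for robust M-estimators. He needed $hp^2\to0$. Yohai and Maronna (1979) needed $hp^{3/2}\to0$. Mammen (1989) obtained an expansion under $hn^{1/3}(\log n)^{2/3}\to0$, allowing asymmetric errors. Portnoy (1985) and Lei et al. (2018) treat large $p$ under further conditions on the design. Like Lei et al., we control the estimator through its sensitivity to the noise. For symmetric errors, we show that $h\log p\to0$ suffices with no other condition on the design (Theorem 8).

## 4 The BHR Algorithm

Let $\rho$ be the even convex function with $\rho(0)=0$ whose derivative $\psi$ satisfies $\psi'(t)=\min\{1,(3-|t|)_+\}$. Thus $\psi(t)=t$ on $[-2,2]$, $|\psi|\le5/2$, and $\psi'$ is 1-Lipschitz. For data $(v_k,\tilde y_k)$, a scale $s>0$, a ridge $\kappa\geq0$ and a set $S$, define
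$$\mathcal L_S(w)=\frac12\sum_{k\in S}r_k^2+s^2\sum_{k\notin S}\rho(r_k/s)+\frac\kappa2\|w\|^2,\qquad r_k=\tilde y_k-\langle v_k,w\rangle. \tag{4}$$
The choice $S=\emptyset$ gives a smoothed Huber loss.

> **Algorithm 1: BHR.** Input: $X,y,\theta,\delta,R$. Take $T,\tau$ from (3) and $\kappa=R^{-4}$.
>
> 1. Run Balance on the vectors $(x_i,1)$ with cap $\tau$ and ridge $\kappa/(1+R^2)$. Call the result $\omega$, and let $B=\{i:\omega_i<1\}$.
> 2. Draw rows uniformly without replacement to form $\lfloor n/40\rfloor$ singletons and $T$ batches of ordered pairs. Batch $t<T$ has $N_t=\lfloor n/(40T)\rfloor$ pairs, and batch $T$ has $N_T=\lfloor n/40\rfloor$ pairs. The singletons outside $B$ form the set $G$ of *anchors*.
> 3. Set $w_0=0$ and $d_0=2R^2$. For $t=1,\dots,T$:
>    - Find a shortest interval $[m_t-\ell_t,m_t+\ell_t]$ containing at least $\theta|G|/2$ of the residuals $y_i-\langle x_i,w_{t-1}\rangle$, $i\in G$.
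>    - Set $s_t=\ell_t+4d_{t-1}+1/R$ and $d_t=s_t/10$.
>    - For each pair $k=(i,j)$ in batch $t$, set
>    $$v_k=\sqrt{\omega_i\omega_j}\;\frac{x_i-x_j}2,\qquad \tilde y_k=\sqrt{\omega_i\omega_j}\Big(y_i-\Big\langle\frac{x_i+x_j}2,w_{t-1}\Big\rangle-m_t\Big).$$
>    - Set $S_t=\{k:|\tilde y_k-\langle v_k,w_{t-1}\rangle|\le\ell_t+3d_{t-1}\}$.
>    - Let $w_t$ minimize $\mathcal L_{S_t}$ with scale $s_t$ and ridge $\kappa N_t/n$.
> 4. Output $w_T$.

**Pairing.** Write $x_i$ as the midpoint of its pair plus half the difference. The algorithm predicts the contribution of the midpoint using $w_{t-1}$, and regresses on the half-difference. Exchanging the two covariate vectors flips the sign of $v_k$ and leaves the midpoint unchanged. The new problem is therefore exactly symmetric, whatever the error in $w_{t-1}$. That error only enlarges the effective noise, and its effect shrinks geometrically.

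**Updating $S_t$.** With high probability, using $S_t$ instead of $\emptyset$ does not change the minimizer. Its purpose is to make the objective well-conditioned everywhere.

### 4.1 Balance: the Reweighting Operator

Fix vectors $x_i\in\mathbb R^p$ and a ridge $\kappa>0$. For $\omega\in[0,1]^n$ let $A(\omega)=\kappa I+\sum_i\omega_ix_ix_i^T$. Call $\omega$ **$\tau$-balanced** if $\omega_i\|x_i\|^2_{A(\omega)^{-1}}\le\tau$ for all $i$. Define
$$\phi_i(\omega)=\min\big\{1,\ \tau/\|x_i\|^2_{A(\omega)^{-1}}\big\},$$
with $\phi_i=1$ if $x_i=0$. Shrinking one row raises the leverage of others, so iterating $\phi$ can set off a long chain of corrections. A geometric average of the iterates avoids waiting for this chain to end.

> **Algorithm 2: Balance.** Input: $x_1,\dots,x_n$, cap $\tau$, ridge $\kappa$.
>
> 1. Let $K\ge1$ be the least integer with $(2^K-1)\kappa\ge\sum_i\|x_i\|^2$.
> 2. Set $\omega^{(0)}=\mathbf 1$ and $\omega^{(k)}=\phi(\omega^{(k-1)})$ for $k=1,\dots,K$.
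> 3. Output $\omega=\sum_{k=1}^K\pi_k\omega^{(k)}$, where $\pi_k=2^{k-1}/(2^K-1)$.

**Lemma 4.** *The output of Balance is $2\tau$-balanced. It dominates every $\tau$-balanced vector coordinatewise, and at most $p/\tau$ of its entries are smaller than $1$.*

The proof is in Appendix A.

### 4.2 Deleting Rows Doesn't Work

One might hope to delete the influential rows and run Huber regression on the rest. This fails already in one dimension.

**Proposition 5.** *Let $p=1$ and $x_i=3^i$. Let each $\eta_i$ be $0$ with probability $\theta$, and uniform on $\{\pm M\}$ otherwise. Fix a nonempty $J\subseteq[n]$ and $s>0$, and let $\hat w$ minimize $\sum_{i\in J}\rho((y_i-x_iw)/s)$. With probability at least $1-\theta$, every row has prediction error at least $3^{-n}(M-2s)$.*

*Proof.* Let $j=\max J$. The residuals satisfy $\sum_{i\in J}x_i\psi(r_i/s)=0$, and $\sum_{i<j}x_i<x_j/2$. Hence $|\psi(r_j/s)|\le5/4$, so $|r_j|\le2s$. If row $j$ is corrupted, then $|x_j(\hat w-w^*)|\ge M-2s$. ∎

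## 5 Analysis

All of our upper bounds rest on the following statement. Its only randomness is a vector of signs, and its hypotheses involve neither $p$ nor the number of rows.

**Theorem 6 (Small Leverage Suffices).** *Fix $v_1,\dots,v_N\in\mathbb R^p$, reals $a_1,\dots,a_N$, a scale $s>0$, and $\kappa\ge0$ with $\sqrt\kappa\|w^*\|\le s$. Let $S=\{k:|a_k|\le s\}$. Suppose that $A\succ0$ and $\nu\in(0,1]$ satisfy*
$$\nu A\preceq\kappa I+\sum_{k\in S}v_kv_k^T,\qquad\kappa I+\sum_{k=1}^Nv_kv_k^T\preceq A,\qquad h:=\max_k\|v_k\|_{A^{-1}}^2\le\frac{\nu^2}5 .$$
*Let $\tilde y_k=\langle v_k,w^*\rangle+\varepsilon_ka_k$ with independent uniform signs $\varepsilon_k$, and let $w^\circ$ minimize $\mathcal L_S$. Then:*

1. *$w^\circ-w^*\in SG(Cs^2\nu^{-2}A^{-1})$.*
2. *Whenever $\max_k|\langle v_k,w^\circ-w^*\rangle|\le s/2$, the point $w^\circ$ is the unique minimizer of $\mathcal L_{S'}$ for every $S'\subseteq S$.*

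Since the loss is even, the theorem applies equally when the signs multiply the rows $v_k$ instead of the noise values $a_k$.

*Proof.* For part 2, the residuals of $w^\circ$ on $S$ are at most $3s/2$ in absolute value. So $\mathcal L_{S'}=\mathcal L_S$ near $w^\circ$. The function $\mathcal L_S$ is strongly convex and $\mathcal L_{S'}$ is convex, which gives the claim. We turn to part 1.

*Normalization.* Put $u_k=A^{-1/2}v_k$, $Q=\kappa A^{-1}$, $\xi_k=\varepsilon_ka_k/s$ and $\Delta=A^{1/2}(w-w^*)/s$. Let $\rho_k(t)=t^2/2$ for $k\in S$ and $\rho_k=\rho$ otherwise, and let $\psi_k=\rho_k'$. Up to a constant, $\mathcal L_S/s^2$ equals
$$F_\varepsilon(\Delta)=\sum_k\rho_k(\xi_k-\langle u_k,\Delta\rangle)+\tfrac12\Delta^TQ\Delta$$
plus the linear term $\langle\kappa A^{-1/2}w^*/s,\Delta\rangle$. The coefficient vector of this term has norm at most $1$, and $F_\varepsilon$ is $\nu$-strongly convex. So the linear term moves the minimizer by at most $1/\nu$. It remains to show that the minimizer $\Delta(\varepsilon)$ of $F_\varepsilon$ lies in $SG(C\nu^{-2}I)$.

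We have $F_{-\varepsilon}(\Delta)=F_\varepsilon(-\Delta)$. Hence $\Delta(\varepsilon)$ is odd in $\varepsilon$ and has mean zero.

*Flipping one sign.* Fix $\varepsilon$. Let $\varepsilon^{(k)}$ be $\varepsilon$ with its $k$-th sign flipped, and let $\delta_k=\Delta(\varepsilon^{(k)})-\Delta(\varepsilon)$. The two objectives differ only in their $k$-th term. With $t_k=\langle u_k,\Delta(\varepsilon^{(k)})\rangle$, this gives
$$\nabla F_\varepsilon(\Delta(\varepsilon)+\delta_k)=b_ku_k,\qquad b_k=-\psi_k(\xi_k-t_k)-\psi_k(\xi_k+t_k). \tag{5}$$
For $k\notin S$ we have $|b_k|\le5$, and for $k\in S$ we have $|b_k|=2|\xi_k|\le2$. By strong convexity,
$$\|\delta_k\|\le5\sqrt h/\nu. \tag{6}$$

*A self-bounding inequality.* Let $H=\nabla^2F_\varepsilon(\Delta(\varepsilon))\succeq\nu I$. Each $\psi_j'$ is 1-Lipschitz, so Taylor expansion of (5) gives
$$H\delta_k+\sum_jP_{kj}u_j=b_ku_k,\qquad|P_{kj}|\le\tfrac12\langle u_j,\delta_k\rangle^2 .$$
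Let $D$ and $U$ be the matrices with rows $\delta_k$ and $u_k$. Then $\|U\|\le1$ in operator norm, and
$$D=(\operatorname{diag}(b)-P)\,U H^{-1}. \tag{7}$$
By (6), the absolute row sums of $P$ satisfy
$$\sum_j|P_{kj}|\le\tfrac12\|U\delta_k\|^2\le\frac{25h}{2\nu^2}.$$
Its absolute column sums are controlled by $D$ itself:
$$\sum_k|P_{kj}|\le\tfrac12\|Du_j\|^2\le\tfrac12h\|D\|^2 .$$
The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Hence $\|P\|\le5h\|D\|/(2\nu)$. Substituting this in (7) and using $h\le\nu^2/5$,
$$\|D\|\le\frac5\nu+\frac{5h}{2\nu^2}\|D\|\le\frac5\nu+\frac12\|D\|.$$
So, for every $\varepsilon$,
$$\|D\|\le10/\nu,\qquad\|P\|\le25h/\nu^2 . \tag{8}$$

*Concentration.* For a unit vector $a$, the function $f(\varepsilon)=\langle a,\Delta(\varepsilon)\rangle$ has mean zero and satisfies
$$\sum_k\big(f(\varepsilon^{(k)})-f(\varepsilon)\big)^2=\|Da\|^2\le100/\nu^2$$
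everywhere. Fact 10 gives $\mathbb P(|f|>t)\le2e^{-\nu^2t^2/100}$, which proves part 1. ∎

**Discussion.** Summing the squares of the individual bounds (6) would lose a factor depending on the dimension. The column sums of $P$ are what remove this loss. Once part 1 is known, each fitted value has sub-Gaussian error of order $s\sqrt h/\nu$. If $h$ is below $\nu^2$ by a logarithmic factor, a union bound then verifies the hypothesis of part 2. So the auxiliary estimator $w^\circ$, which knows the clean rows, coincides with one that does not. Appendix B proves Theorem 1 by applying this argument to each batch.

## 6 Consistent Distribution-free Regression

We now let the rows be i.i.d. from a distribution $\mathcal D$, with $\eta$ independent of them. Let $x,x'$ be fresh samples from $\mathcal D$. Without assumptions on $\mathcal D$ the loss must be truncated, since $\mathcal D$ may have rare directions that the sample never sees.

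**Corollary 7 (Random Designs).** *Suppose that the hypotheses of Theorem 1 hold almost surely.*

1. *For every $\mathcal D$, with probability at least $1-3\delta$,*
$$\mathbb E_{x,x'}\min\{\sigma^2,\langle x-x',\hat w-w^*\rangle^2\}\le\frac{C\sigma^2\,p\,TL}{\theta^2n}.$$
2. *Suppose also that $\mathbb P(|\langle x-x',u\rangle|\ge\|u\|_\Sigma)\ge\beta$ for all $u$, for some $\Sigma\succ0$ and $\beta>0$. If $n\ge Cp/(\beta\tau)$, then*
$$\hat w-w^*\in SG_{2\delta}\Big(\frac{C\sigma^2}{\beta\theta^2n}\Sigma^{-1}\Big).$$

The proof is in Appendix C. If $\mathcal D$ is unbounded, choose $R$ with $\mathbb P(\|x\|>R)\le\delta/n$. This adds $\delta$ to the failure probability.

Part 1 gives consistency at a near-optimal rate for every covariate distribution. Part 2 gives the Gaussian rate in every direction, with no logarithmic loss, from a small-ball condition alone. It requires no moments of the covariates or of the noise.

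## 7 Regression with Heavy-tailed Noise

The estimator of Theorem 2 is defined as follows. Set $\kappa=\sigma^2/R^2$, and let $\omega$ be the output of Balance on $x_1,\dots,x_n$ with cap $\tau'$ and ridge $\kappa$. Output
$$\hat w=\arg\min_w\ \sigma^2\sum_i\rho\Big(\frac{\sqrt{\omega_i}\,(y_i-\langle x_i,w\rangle)}\sigma\Big)+\frac\kappa2\|w\|^2 . \tag{9}$$
Multiplying a sample by $\sqrt{\omega_i}\le1$ keeps its noise symmetric and can only make that noise smaller. This lets us apply Theorem 6 (see Appendix D).

The identity (7) also yields a limit theorem for the classical estimator, which has no weights and no ridge.

**Theorem 8 (Asymptotic Normality).** *Let the $\eta_i$ be i.i.d. from a fixed symmetric law other than the point mass at zero. Fix $s>0$ with $\mathbb P(|\eta_1|\le s)>0$. Take any sequence of full-rank designs whose maximal leverage $h$ satisfies $h\log(2p)\to0$. Let $\hat w$ minimize $\sum_i\rho((y_i-\langle x_i,w\rangle)/s)$. Then, for every sequence of nonzero vectors $a$,*
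$$\frac{\langle a,\hat w-w^*\rangle}{\|a\|_{(X^TX)^{-1}}}\ \Longrightarrow\ \mathcal N\Big(0,\ s^2\,\frac{\mathbb E\,\psi(\eta_1/s)^2}{(\mathbb E\,\psi'(\eta_1/s))^2}\Big).$$

When all leverages are of order $p/n$, the condition reads $p\log p=o(n)$. The theorem covers Cauchy noise, and noise with arbitrarily heavier tails. Its proof is in Appendix E.

## 8 Conclusion

Optimal regression under oblivious corruptions does not need a Gaussian or well-spread design. After $\widetilde O(p/\theta^2)$ rows are shrunk, every design supports the optimal error rate on the remaining rows, at nearly the cost of least squares. In the worst case, that many rows must be given up.

Several questions remain. For asymmetric noise, our exceptional set carries a factor $\log R$ from sample splitting, which may be removable. Our guarantees are optimal in the worst case and on every design with small leverage, but we do not claim optimality on each individual design. Finally, we have not treated sparse regression with $p\gg n$, where a different notion of leverage is needed.

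## A Proof of Lemma 4

For $x_i\ne0$ we have
$$1/\|x_i\|^2_{A(\omega)^{-1}}=\min\{u^TA(\omega)u:\langle u,x_i\rangle=1\}.$$
So each $\phi_i$ is nondecreasing and concave. Also, a vector $\omega'\in[0,1]^n$ is $\tau$-balanced exactly when $\omega'\le\phi(\omega')$.

**Domination.** If $\omega'$ is $\tau$-balanced and $\omega'\le\omega^{(k-1)}$, then $\omega'\le\phi(\omega')\le\omega^{(k)}$. By induction and averaging, $\omega'\le\omega$.

**Number of small entries.** The $\tau$-balanced vectors form a compact set containing $0$. Choose one, $\omega'$, with the largest coordinate sum. By monotonicity, $\phi(\omega')\ge\omega'$ is also $\tau$-balanced, so $\phi(\omega')=\omega'$. Hence $\omega_i'\|x_i\|^2_{A(\omega')^{-1}}=\tau$ whenever $\omega_i'<1$. These quantities sum to at most $p$ over all $i$. So $\omega'$, and therefore $\omega$, has at most $p/\tau$ entries below $1$.

**Balance.** Let $\tilde\omega=\sum_k\pi_k\omega^{(k-1)}$. Concavity gives $\phi(\tilde\omega)\ge\omega$. Since $\pi_{k+1}=2\pi_k$, we have $\tilde\omega\le\pi_1\mathbf 1+2\omega$. The choice of $K$ gives $\pi_1X^TX\preceq\kappa I$, so $A(\tilde\omega)\preceq2A(\omega)$. Therefore
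$$\omega_i\|x_i\|^2_{A(\omega)^{-1}}\le2\phi_i(\tilde\omega)\|x_i\|^2_{A(\tilde\omega)^{-1}}\le2\tau .\qquad∎$$

## B Proof of Theorem 1

**Notation.** Lemma 4 gives $|B|\le(p+1)/\tau\le n/200$. Hence $\Omega:=\sum_i\omega_i\ge n/2$ and $|G|\ge n/60$. Define
$$\bar x=\frac1\Omega\sum_i\omega_ix_i,\qquad z_i=x_i-\bar x,\qquad A=\kappa I+\sum_i\omega_iz_iz_i^T .$$
Let $A^+$ be the matrix $A(\omega)$ in the call to Balance. For $u\in\mathbb R^p$, put $u^+=(u,-\langle\bar x,u\rangle)$. Then $\langle u^+,(x_i,1)\rangle=\langle u,z_i\rangle$. Since $\|\bar x\|\le R$, we also have $\|u^+\|_{A^+}\le\|u\|_A$. Lemma 4 now gives $\omega_i\langle u,z_i\rangle^2\le2\tau\|u\|_A^2$ for all $u$, that is,
$$\omega_i\|z_i\|_{A^{-1}}^2\le2\tau. \tag{10}$$

### B.1 Intermediate Results

**Lemma 9 (Random Pairs).** *Draw $q\le n/40$ disjoint ordered pairs of rows uniformly at random, and form $v_1,\dots,v_q$ as in Algorithm 1. With probability at least $1-4p\exp(-cq/(n\tau))$,*
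$$\frac q{10n}A\ \preceq\ \frac qn\kappa I+\sum_kv_kv_k^T\ \preceq\ \frac{3q}nA .$$

*Proof.* Put $\zeta_i=A^{-1/2}z_i$ and $Q=\kappa A^{-1}$, and let
$$V_{ij}=\tfrac14\omega_i\omega_j(\zeta_i-\zeta_j)(\zeta_i-\zeta_j)^T .$$
By (10), $\|V_{ij}\|\le2\tau$. Since $\sum_i\omega_i\zeta_i=0$ and $\sum_i\omega_i\zeta_i\zeta_i^T=I-Q$,
$$\sum_jV_{ij}=\frac{\omega_i}4\big(\Omega\,\zeta_i\zeta_i^T+I-Q\big),\qquad\sum_{i,j}V_{ij}=\frac\Omega2(I-Q).$$

Let $J$ be the set of the $2q$ rows drawn. At least $0.95n$ rows are available at each draw. So the conditional means of the matrices $\omega_i\zeta_i\zeta_i^T$, over the successive draws, sum to at most $I/19$. By Fact 11, except with probability $2pe^{-c/\tau}$,
$$\sum_{i\in J}\omega_i\zeta_i\zeta_i^T\preceq I/10 .$$
Also $\sum_{i\in J}\omega_i\le\Omega/10$. On this event,
$$\sum_{i,j\notin J}V_{ij}\ \succeq\ \sum_{i,j}V_{ij}-2\sum_{i\in J}\sum_jV_{ij}\ \succeq\ \frac\Omega2\Big(\frac45I-Q\Big).$$

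Now reveal the pairs one at a time. Let $Y_k$ be the matrix $V_{ij}$ of the $k$-th pair, and let $W=\sum_k\mathbb E_{k-1}Y_k$. Each conditional mean is an average over between $n^2/2$ and $n^2$ ordered pairs, which include all pairs outside $J$. Hence $W\preceq(q/n)I$ always. On the event above,
$$W+\frac qnQ\ \succeq\ \frac{q\Omega}{2n^2}\cdot\frac45I\ \succeq\ \frac q{5n}I .$$
Finally, Fact 11 gives $\|\sum_kY_k-W\|\le q/(10n)$ except with probability $2p\exp(-cq/(n\tau))$. Both bounds follow. ∎

### B.2 Main Argument

View step 2 of the algorithm as filling a fixed set of slots with distinct random rows. Since $\eta$ is in uniformly random order, the noise values landing in the slots are independent of the rows that fill them. For a pair $k$, write $\eta_{(k)}$ for the noise value in its first slot. The value in its second slot is never used.

**Counting event.** Call an interval *heavy* if it contains at least $\theta n/4$ entries of $\eta$. Intervals cut out at most $n^2$ distinct nonempty sets of entries. Condition on the rows, and apply Chernoff bounds for sampling without replacement (Hoeffding, 1963). Except with probability $(T+2)n^2e^{-c\theta n/T}\le\delta/4$, the following hold.

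- (a) The interval in (1) contains the noise values of at least $\theta|G|/2$ anchors.
- (b) Every interval containing the noise values of at least $\theta|G|/2$ anchors is heavy.
- (c) For every $t$, every heavy interval contains $\eta_{(k)}$ for at least $\theta N_t/8$ pairs $k$ of batch $t$.

**Spectral event.** Put $A_t=3(N_t/n)A$, $\kappa_t=\kappa N_t/n$ and $\nu=\theta/240$. Now condition instead on the noise values in the slots. Apply Lemma 9 to each whole batch, and to each set of pairs appearing in (c). Since $N_t\ge n/(80T)$, each application has $q/(n\tau)\ge cL/c_0$. Outside a further event of probability $\delta/4$, for all $t$ and all heavy intervals $\mathcal I$,
$$\nu A_t\preceq\kappa_tI+\sum_{k\in\text{batch }t:\ \eta_{(k)}\in\mathcal I}v_kv_k^T,\qquad\kappa_tI+\sum_{k\in\text{batch }t}v_kv_k^T\preceq A_t . \tag{11}$$
Moreover, (10) and the triangle inequality give
$$\omega_i\|z_i\|_{A_t^{-1}}^2\le\frac{60c_0\theta^2}L,\qquad\|v_k\|^2_{A_t^{-1}}\le\frac{60c_0\theta^2}L . \tag{12}$$

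Both events depend only on the noise values in the slots, the singleton rows, and the *unordered* pairs. Condition on all of these, and assume that both events hold. The orientations of the pairs remain independent and uniform.

**Induction.** We show that, with high probability, for every $t$,
$$\sqrt{\omega_i}\,|\langle z_i,w_t-w^*\rangle|\le d_t\qquad\text{for all }i. \tag{13}$$
This holds for $t=0$, because $\|z_i\|\le2R$ and $\|w^*\|\le R$. Assume it for $t-1$, and condition on the earlier iterations. Put $e=w^*-w_{t-1}$ and $m'=m_t-\langle\bar x,e\rangle$.

An anchor has $\omega_i=1$, so its residual is within $d_{t-1}$ of $\eta_i+\langle\bar x,e\rangle$. By (a),
$$\ell_t\le\sigma+d_{t-1}. \tag{14}$$
By (b), the interval $\mathcal I_t$ with center $m'$ and half-length $\ell_t+d_{t-1}$ is heavy.

For a pair $k=(i,j)$ in batch $t$, we have $\tilde y_k=\langle v_k,w^*\rangle+a_k$, where
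$$a_k=\sqrt{\omega_i\omega_j}\Big(\eta_{(k)}-m'+\Big\langle\frac{z_i+z_j}2,e\Big\rangle\Big).$$
Under our conditioning, $a_k$ does not depend on the orientations in batch $t$, while $v_k$ carries a uniform random sign. By (13) for $t-1$, the last term contributes at most $d_{t-1}$ to $|a_k|$, and $|\langle v_k,e\rangle|\le d_{t-1}$. Therefore
$$\{k:\eta_{(k)}\in\mathcal I_t\}\ \subseteq\ S_t\ \subseteq\ S:=\{k:|a_k|\le s_t\}. \tag{15}$$

We also have $\sqrt{\kappa_t}\|w^*\|\le1/R\le s_t$. By (11), (12) and (15), Theorem 6 applies with the matrix $A_t$. It gives
$$w^\circ-w^*\in SG(Cs_t^2\theta^{-2}A_t^{-1}). \tag{16}$$
By (12) and a union bound over the rows, except with probability $2ne^{-cL/c_0}\le\delta/(4T)$,
$$\sqrt{\omega_i}\,|\langle z_i,w^\circ-w^*\rangle|\le s_t/20=d_t/2\qquad\text{for all }i .$$
On this event $|\langle v_k,w^\circ-w^*\rangle|\le s_t/20$ for all $k$. Part 2 of Theorem 6 and (15) give $w_t=w^\circ$. This proves (13).

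**The last step.** By (14), $s_t\le2\sigma+5d_{t-1}$, so $d_t\le\sigma/5+d_{t-1}/2$. Hence
$$d_{T-1}\le2\sigma/5+2^{2-T}R^2\le7\sigma/5,\qquad s_T\le9\sigma .$$
Also $A_T\succeq A/20$. Apply (16) with $t=T$ and average over the conditioning. This gives $w_T-w^*\in SG_\delta(C\sigma^2\theta^{-2}A^{-1})$. The prediction bound follows from (2).

**Running time.** Balance performs $O(\log(nR))$ leverage computations, each costing $O(np^2)$. Each shortest interval is found by sorting.

It suffices to solve each minimization to distance $s_t$ in the $A_t$-norm. By (12), this adds at most $d_t/2$ to the left side of (13), and it changes only the constant in (16). After whitening by $A_t$, the objective is $\nu$-strongly convex, by (11) and (15). Splitting the ridge into rank-one terms writes it as a sum of $N_t+p$ convex functions of linear forms, whose smoothness constants sum to at most $p$. Its minimizer has $A_t$-norm at most $s_t\cdot\mathrm{poly}(nR)$.

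For such a sum, the method of Xiao and Zhang (2014) reduces the expected optimality gap by a factor $\epsilon$ using $O((N_t+p/\nu)\log(1/\epsilon))$ component gradients. Each gradient costs $O(p)$, and $p/\nu=O(N_t)$. Taking $\epsilon=\delta/\mathrm{poly}(nR)$ makes all $T$ solves succeed with probability at least $1-\delta/4$. ∎

## C Proof of Corollary 7

**Part 1.** Let $f(x)=\min\{1,\langle x-\bar x,\hat w-w^*\rangle^2/\sigma^2\}$. By Theorem 1, with probability at least $1-2\delta$,
$$\sum_if(x_i)\le|B|+C\big(p+\log\tfrac1\delta\big)/\theta^2\le Cp/\tau .$$
The level sets $\{f>t\}$ are complements of slabs. Apply Fact 12 and integrate over $t\in[0,1]$. This gives $\mathbb E_xf(x)\le Cp/(\tau n)$. Finally,
$$\min\{1,\langle x-x',\hat w-w^*\rangle^2/\sigma^2\}\le2f(x)+2f(x').$$

**Part 2.** Apply Fact 12 to the differences $x_{2j-1}-x_{2j}$. With probability at least $1-\delta$, for every $u$, at least $\beta n/10$ of them satisfy $|\langle x_{2j-1}-x_{2j},u\rangle|\ge\|u\|_\Sigma$. At most $|B|\le\beta n/20$ of these pairs meet $B$. Each remaining pair contributes at least $\|u\|_\Sigma^2/2$ to $u^TAu$. So $A\succeq\beta n\Sigma/40$, and Theorem 1 gives the claim. ∎

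## D Proof of Theorem 2

Let $A=A(\omega)$ and $B=\{i:\omega_i<1\}$. The claims about $B$ follow from Lemma 4. Put $v_i=\sqrt{\omega_i}\,x_i$, $a_i=\sqrt{\omega_i}\,|\eta_i|$ and $s=\sigma$. The numbers $h_i=\|v_i\|^2_{A^{-1}}$ are at most $2\tau'$ and sum to at most $p$.

The set $S=\{i:a_i\le\sigma\}$ can be coupled to contain a random set that includes each index independently with probability exactly $\theta$. By Fact 11, except with probability $2pe^{-c\theta/\tau'}\le\delta/2$,
$$\kappa I+\sum_{i\in S}v_iv_i^T\succeq\frac\theta2A .$$
Condition on magnitudes $|\eta_i|$ for which this holds. The signs are independent and uniform, so Theorem 6 applies with $\nu=\theta/2$.

The function $x\mapsto e^{-\lambda/x}/x$ is increasing on $(0,\lambda]$. Therefore
$$\mathbb P\Big(\max_i|\langle v_i,w^\circ-w^*\rangle|>\frac\sigma2\Big)\le\sum_i2e^{-c\theta^2/h_i}\le\frac p{\tau'}\,e^{-c\theta^2/(2\tau')}\le\frac\delta2 . \tag{17}$$
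Outside this event, $w^\circ$ is the minimizer in (9), by part 2 of Theorem 6. The program (9) is strongly convex. The ellipsoid method solves it in polynomial time to distance $\sigma$ in the $A$-norm, and this error changes only the constant. ∎

## E Proof of Theorem 8

By rescaling, assume that $s=1$, $X^TX=I$ and $\|a\|=1$. In this proof, constants may depend on the noise law. Let $\nu=\mathbb P(|\eta_1|\le1)/2$.

As in Appendix D, with probability tending to one the magnitudes $|\eta_k|$ satisfy the hypotheses of Theorem 6 with $A=I$ and $\kappa=0$. Condition on such magnitudes. We use the notation from the proof of Theorem 6, so that $u_k=x_k$ and $\xi_k=\eta_k$.

Let $m=\max_k|\langle u_k,\Delta(\varepsilon)\rangle|$. The union bound in (17) gives $\mathbb P(m>t)\le2(p/h)e^{-ct^2/h}$ whenever $ct^2\ge h$. Hence
$$\mathbb E\,m^2\le Ch\log(2p/h)\to0 .$$
In particular, $\hat w-w^*=\Delta(\varepsilon)$ with probability tending to one.

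**Linearization.** Define
$$H_0=\sum_k\psi'(\eta_k)u_ku_k^T\succeq\nu I,\qquad\Lambda(\varepsilon)=H_0^{-1}\sum_k\psi(\eta_k)u_k .$$
The matrix $H_0$ does not depend on the signs, because $\psi'$ is even. So the flip differences of $\Lambda$ are the rows of
$$D_0=\operatorname{diag}(-2\psi(\eta_k))\,UH_0^{-1}.$$
By (5) and (6), $|b_k+2\psi(\eta_k)|\le2|t_k|\le2m+10h/\nu$. Also $\|H-H_0\|\le m$, and $\|P\|\le Ch$ by (8). Comparing with (7) gives $\|D-D_0\|\le C(m+h)$.

The function $\langle a,\Delta-\Lambda\rangle$ is odd in $\varepsilon$. The variance bound in Fact 10 therefore gives
$$\mathbb E\langle a,\Delta-\Lambda\rangle^2\le C\,(\mathbb E\,m^2+h^2)\to0 .$$

**The linear term.** Let $\gamma=\mathbb E\,\psi'(\eta_1)>0$. Unconditionally,
$$\mathbb E\|(H_0-\gamma I)a\|^2\le\sum_k\langle u_k,a\rangle^2\|u_k\|^2\le h .$$
Given the magnitudes, the difference $\langle a,\Lambda\rangle-\gamma^{-1}\sum_k\psi(\eta_k)\langle u_k,a\rangle$ has second moment at most
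$$C\|(H_0^{-1}-\gamma^{-1}I)a\|^2\le C\|(H_0-\gamma I)a\|^2 .$$
So this difference tends to zero in probability.

The variables $\psi(\eta_k)$ are i.i.d., bounded and centered. Moreover $\sum_k\langle u_k,a\rangle^2=1$ and $\max_k|\langle u_k,a\rangle|\le\sqrt h\to0$. Lindeberg's theorem completes the proof. ∎

## F Proof of Theorem 3

Let $w^*$ be uniform on $\{0,M\}^p$. Put $r=(1-\theta)/(1+\theta)$, and let $\mathbb P(\eta_i=Mz)=\theta r^{|z|}$ for $z\in\mathbb Z$. Given $y$, the coordinates of $w^*$ are independent.

An observation $y_i$ of coordinate $j$ adds $\pm\log(1/r)$ to the posterior log-odds $\lambda_j$, with a plus sign exactly when $y_i\ge M$. Given $w_j^*$, these $k$ signs are independent and have mean $\pm\theta$. Since $\log(1/r)\le3\theta$, for large $p$ we get
$$\mathbb E|\lambda_j|\le3\theta(\theta k+\sqrt k)\le\tfrac1{20}\log p .$$
Call $j$ *ambiguous* if $|\lambda_j|\le\frac12\log p$. Two applications of Markov's inequality show that, with probability at least $4/5$, at least $p/2$ coordinates are ambiguous.

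Condition on such a $y$ and on the output of the procedure. At most $p/4$ coordinates have all of their rows in $B$. So at least $p/4$ ambiguous coordinates have a row outside $B$. For each of them, $\hat w_j$ is at distance at least $M/2$ from one of the two possible values of $w_j^*$. That value has posterior probability at least $1/(1+\sqrt p)$. By independence, the probability that none of these coordinates has error at least $M/2$ is at most
$$\exp\Big(-\frac p{4(1+\sqrt p)}\Big)\le\frac1{20}.$$
The procedure therefore fails with probability at least $3/4$. ∎

## G Some Concentration Results

**Fact 10** (Boucheron et al., 2013, Theorems 3.1 and 5.3). *Let $\varepsilon$ be uniform on $\{\pm1\}^N$. For a real function $f$, put $V(\varepsilon)=\sum_k(f(\varepsilon^{(k)})-f(\varepsilon))^2$. Then $\operatorname{Var}f\le\mathbb EV/4$. If $V\le v$ everywhere, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/v}$.*

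**Fact 11** (a consequence of the matrix Freedman inequality; Tropp, 2011). *Let $Y_k$ be a finite adapted sequence of $p\times p$ matrices with $0\preceq Y_k\preceq bI$ and $\sum_k\mathbb E_{k-1}Y_k\preceq vI$ almost surely. Then*
$$\mathbb P\Big(\Big\|\sum_k(Y_k-\mathbb E_{k-1}Y_k)\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2b(v+t/3)}\Big).$$

**Fact 12** (the relative deviation bound for a class of VC dimension $O(p)$; Vapnik, 1998). *Let $\mathbb P_n$ be the empirical measure of $n\ge2$ i.i.d. samples from a law $\mathbb P$ on $\mathbb R^p$. With probability at least $1-\delta$, every set of the form $E=\{x:|\langle x,u\rangle-m|>t\}$, or the same with $\ge$, satisfies*
$$\mathbb P(E)\le2\,\mathbb P_n(E)+\frac{C\,(p\log n+\log(1/\delta))}n .$$
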